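\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,enumerate}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\llo}{\underline{\lambda}}
\newcommand{\lhi}{\overline{\lambda}}
\newcommand{\mlo}{\underline{\mu}}
\newcommand{\mhi}{\overline{\mu}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\done}{\mbox{ }\hfill$\Box$}

\title{Mortality-invariant estimands for recurrent events and the uniqueness of the Patient Weighted While-Alive rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A treatment that changes survival also changes for how long, and in whom, recurrent events are observed. We ask which estimands, among all real-valued functions of the distribution of the data, are unaffected by a change in mortality when death depends on unobserved patient characteristics. Under weak moment conditions, no non-constant estimand with this property can be estimated at the root-$n$ rate. If each patient's event process is stationary, and otherwise unspecified, the invariant estimands that can be estimated locally uniformly consistently are exactly the continuous functions of the patient weighted while-alive rate. In joint frailty models, with constant or time-varying individual rates, we classify the invariant estimands that have a polynomial rate of estimation: each is a function of finitely many moments of the frailty, and its optimal rate is an explicit modulus of continuity. Under bounded death hazards, only functions of the mean initial event rate can be estimated faster than $n^{-1/3}$. If events may themselves alter the risk of death, only constants can. The results follow from a short-window principle: the speed at which two event laws separate just after baseline limits how fast any invariant estimand that distinguishes them can be estimated.
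\end{abstract}

\section{Introduction}
\label{sec:intro}

Trials in chronic diseases often measure benefit through repeated events, such as hospitalizations, in patients who may die during follow-up. The patients with most events tend to die first. A treatment that acts only on survival therefore changes both the time at risk and the case mix of the survivors, and may appear to act on the events. How candidate estimands move with mortality was one of the questions raised when the European Medicines Agency assessed recurrent event endpoints \citep{akacha,chmp}. Ideally, one would report survival together with a second quantity that responds to the event process, does not respond to mortality, and can be estimated precisely.

The while-alive strategy divides the number of events by the time alive \citep{schmidli}. The \textit{Exposure-Weighted While-Alive} (EWWA) estimand is a ratio of means \citep{wei,mao,fang}. The \textit{Patient Weighted While-Alive} (PWWA) estimand is a mean of individual ratios, and its semiparametric theory was developed by \citet{ragni}, whose work is our starting point. Since early deaths make the individual ratios skewed, they allow a transformation such as the cube root, and suggest quantiles as a further option. It is known that while-alive contrasts can be non-zero through survival alone \citep{janvin,huang,zhao}. Separable effects avoid this, under conditions that exclude unmeasured common causes of events and death \citep{janvin,huang}. Such causes are allowed in joint frailty models \citep{liu}, and equally weighted averages of individual estimates have long been used to resist the selection they induce \citep{wucarroll,wang}. These works examine particular estimands. To our knowledge, it has not been determined which estimands are free of mortality effects, or whether a better one remains to be found.

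In this paper, we address this question over the class of \emph{all} estimands, with no assumption of linearity, differentiability or functional form. Call an estimand \emph{invariant} if it is unchanged when only the death hazard changes. For hazards confined to a fixed interval, however narrow, we prove the following.
\begin{enumerate}[(i)]
\item No non-constant invariant estimand is root-$n$ estimable. If events can alter the death hazard, none is estimable faster than $n^{-1/3}$ (Corollary \ref{cor:general}).
\item If each patient's event process is stationary and death depends on the patient's latent type, the untransformed PWWA is, up to continuous functions, the only invariant estimand that is consistently estimable (Theorem \ref{thm:unique}).
\item In joint frailty models, every invariant estimand with a polynomial rate is a function of finitely many moments, and we find the optimal rate of every such function (Theorem \ref{thm:class}). The invariant counterpart of the cube-root PWWA has minimax error $\exp[-\{c+o(1)\}(\log n)^{1/2}]$ for an explicit $c$ (Theorem \ref{thm:power}).
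\end{enumerate}
We also give the corresponding rates for smooth hazards.

Slow rates for given functionals are familiar from inverse weighting and random coefficient models \citep{khan,graham}, where trimming is used much as we use it below. \citet{escanciano} shows that distribution functions and quantiles of latent heterogeneity often have infinite efficiency bounds. We also draw on Le Cam's two-point method, on moduli of continuity \citep{donoho}, and on moment matching and polynomial approximation \citep{lepski,wuyang}. The new ingredients are the death hazards that mask a change in the event law, and their repeated use along a segment of laws. This turns a rate of estimation into an exact restriction on the form of the estimand.

Section \ref{sec:setup} defines invariance and estimability, and Section \ref{sec:window} states the short-window principle. Section \ref{sec:unique} characterizes the PWWA, and Section \ref{sec:frailty} gives the classification in joint frailty models. Section \ref{sec:discussion} discusses implications and limitations. All proofs are in the Appendix.

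\section{Mortality-invariant estimands}
\label{sec:setup}

We consider one arm of a randomized trial over a window $[0,t]$. An \emph{event model} $\cQ$ is a convex set of laws of simple point processes on $(0,t]$. A patient has an unobserved type $U$ and a counting process $N$ with event times $T_1<T_2<\cdots$. We require that the conditional laws of $N$ given $U$, and its marginal law $Q$, belong to $\cQ$. We call $Q$ the \emph{event law}. The death time $T_D$ satisfies
\[
\Pb(T_D>s\mid U,N)=\exp\Big\{-\int_0^s\mu(r\mid U,N)\,dr\Big\},
\]
where $\mu(r\mid U,N)$ depends on $N$ only through the events before $r$. Put $T=T_D\wedge t$ and $\delta=\I(T_D<t)$. The data are $n$ independent copies of $O=\{T,N(\cdot\wedge T)\}\sim P$, with empirical measure $\Pb_n$. Continuing $N$ beyond death is a matter of notation, since $P$ depends only on how events arise while the patient is alive. The PWWA estimand is
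\[
\psi_t(P)=\E\{N(T)/T\}.
\]

Fix $0<\mlo<\mhi<\infty$, $B>0$ and an integer $\beta\ge0$, and let $\mu_0=(\mlo+\mhi)/2$. All hazards take values in $[\mlo,\mhi]$. We study two classes of \emph{admissible} hazards, indexed by $\iota$.
\begin{itemize}
\item \emph{Type-dependent mortality} ($\iota=0$). The hazard is $\mu(s\mid U)$, and its derivatives in $s$ of orders $1,\dots,\beta$ are continuous and bounded by $B$. For $\beta=0$ no smoothness is required.
\item \emph{Event-dependent mortality} ($\iota=1$). For $\beta=0$, all hazards $\mu(s\mid U,N)$ are allowed. We consider $\beta\ge1$ only when $\cQ$ consists of mixed Poisson laws with uniformly bounded constant rates. The hazard is then $\mu\{s\mid U,N(s-)\}$, and each $\mu(\cdot\mid U,j)$ obeys the derivative bounds above.
\end{itemize}
Let $\mathcal P$ be the resulting set of laws of $O$. An \emph{estimand} is any map $\Psi:\mathcal P\to\mathbb R$. It is \emph{invariant} if, for each law of $(U,N)$, it takes the same value under all admissible hazards. Choosing the constant hazard $\mu_0$ shows that an invariant estimand has the form
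\[
\Psi(P)=\Theta(Q).
\]
We identify it with $\Theta$. Invariance says exactly that the contrast between two arms vanishes whenever treatment acts on mortality alone.

Write $\|Q-Q'\|=\sup_A|Q(A)-Q'(A)|$. We say that $\Theta$ is \emph{estimable at rate} $r_n\to0$ \emph{at} $Q^*$ if there are a $\|\cdot\|$-neighborhood $V$ of $Q^*$ in $\cQ$, a constant $C$ and estimators $\widehat\theta_n$ such that, for all large $n$,
\begin{equation}
\label{eq:estimable}
\Pb\{|\widehat\theta_n-\Theta(Q)|\le Cr_n\}\ge3/4
\end{equation}
whenever $Q\in V$ and the hazard is admissible. It is \emph{estimable faster than} $\varrho_n$ if this holds at every $Q^*$ with some $r_n=o(\varrho_n)$, and \emph{consistently estimable} if it holds at every $Q^*$ with some $r_n\to0$. The estimators may depend on $Q^*$, so only local uniformity is demanded.

The following rates appear throughout. For an integer $w\ge1$,
\begin{equation}
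\label{eq:rates}
\varrho_n(w)=
\begin{cases}
(\log n/n)^{1/2}, & w+\iota=1,\\
n^{-(\beta+1)/(2\beta+1+w+\iota)}, & w+\iota\ge2.
\end{cases}
\end{equation}

\medskip\noindent\textit{Remark.}
Independent right-censoring can only remove information, so all our impossibility results hold under it. Our estimators remain available, with the same rates, when censoring occurs only after a minimum follow-up $t_0>0$, as with administrative censoring. One applies them with $t_0$ in place of $t$.

\section{A short-window principle}
\label{sec:window}

For $Q_0,Q_1\in\cQ$, let $q_0,q_1$ be densities of the laws of $N$ restricted to $(0,s]$, with respect to a common measure, and define
\[
\Delta_s=\Delta_s(Q_0,Q_1)=\int\frac{(q_1-q_0)^2}{q_0+q_1}.
\]
This measures how well a follow-up of length $s$ separates the two laws. Let $Q_u=(1-u)Q_0+uQ_1$, and let $P_u$ be the law of $O$ under event law $Q_u$ and constant hazard $\mu_0$. A small excess of one kind of patient can be removed by selective early deaths, after which the survivors look as they did before. The next lemma bounds the trace that this leaves in the data.

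\begin{lem}
\label{lem:mask}
Suppose that $\Delta_s\le M(s/t)^w$ for $0<s\le t$. There are $c,C>0$, depending only on $M$ and the constants of the model, and not on $w$, with the following property. If $n\ge3$, $u,u'\in(0,1)$ and $\epsilon=|\logit u'-\logit u|\le c\varrho_n(w)$, then some $P'\in\mathcal P$ with event law $Q_{u'}$ satisfies
\[
\|(P')^n-P_u^n\|\le C\epsilon/\varrho_n(w).
\]
\end{lem}

If $\Theta$ can be estimated with error $r_n$, it therefore changes by $O(r_n)$ over a step of length $\varrho_n(w)$ along the segment. Adding up the steps gives our main tool.

\begin{thm}
\label{thm:window}
Let $\Theta$ be invariant and let $Q_0,Q_1\in\cQ$. Then $\Theta(Q_0)=\Theta(Q_1)$ in each of the following cases:
\begin{enumerate}[(a)]
\item $\Delta_s=O(s^w)$ as $s\downarrow0$, and $\Theta$ is estimable faster than $\varrho_n(w)$;
\item $\Delta_h=0$ for some $h>0$, and $\Theta$ is consistently estimable.
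\end{enumerate}
\end{thm}

The first consequence needs only the moment bounds
\begin{equation}
\label{eq:moments}
\E N(s)\le\lhi s,\qquad \E[N(s)\{N(s)-1\}]\le\lhi^2s^2,\qquad 0<s\le t,
\end{equation}
for a constant $\lhi$. When $s\mapsto\E N(s)$ is absolutely continuous, we denote its derivative by $\lambda_Q(s)$.

\begin{cor}
\label{cor:general}
Let all laws in $\cQ$ satisfy \eqref{eq:moments}, and let $\Theta$ be invariant.
\begin{enumerate}[(a)]
\item If $\Theta$ is estimable faster than $\varrho_n(1)$, it is constant. In particular, every root-$n$ estimable invariant estimand is constant.
\item If $\Theta$ is estimable faster than $\varrho_n(2)$, then $\Theta(Q_0)=\Theta(Q_1)$ whenever $\lambda_{Q_1}(s)-\lambda_{Q_0}(s)=O(s)$. In particular, if every $\lambda_Q$ is Lipschitz, $\Theta$ is a function of the single number $\lambda_Q(0)$.
\end{enumerate}
\end{cor}

The obstruction persists if we ask only for a valid test, or only for approximate invariance.

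\begin{cor}
\label{cor:tests}
Under the assumption of Lemma \ref{lem:mask}, there are $c,C>0$ such that the following hold for all $n\ge3$.
\begin{enumerate}[(a)]
\item Consider a test, with $n$ patients per arm, that has level $\alpha_0$ whenever the arms differ only in their admissible hazards. Its power when the arms have laws $P_{u'}$ and $P_u$ is at most $\alpha_0+C|\logit u'-\logit u|/\varrho_n(w)$.
\item Let $\Psi$ be any estimand with $|\Psi(P_{3/4})-\Psi(P_{1/4})|\ge1$, and suppose that changing the hazard changes $\Psi$ by at most $b$. If some estimator is within $r$ of $\Psi(P)$ with probability at least $3/4$ for every $P\in\mathcal P$, then $r+b\ge c\varrho_n(w)$.
\end{enumerate}
\end{cor}

\noindent The proofs are in Appendix \ref{app:window}.

\medskip\noindent\textit{Remarks}
\begin{enumerate}[(i)]
\item The mean count $\E N(T)$, the EWWA and the cube-root PWWA are root-$n$ estimable under \eqref{eq:moments}. Corollary \ref{cor:general} shows that no modification can remove their sensitivity to mortality while keeping this rate.
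\item Corollary \ref{cor:tests}(a) covers all two-sample procedures, including pairwise comparisons. With $\iota=1$ and $\beta=0$, detecting a change of size $\epsilon$ in the mixing proportion takes at least of order $\epsilon^{-3}$ patients. This cost is paid even if, unknown to the analyst, death is independent of everything else.
\item In Corollary \ref{cor:tests}(b), let $\beta=0$ and $w+\iota=2$, and suppose that $r=\sigma n^{-1/2}$ is attainable for every $n$, with $\sigma\ge1$. Taking $n$ to be a large multiple of $\sigma^6$ shows that $b\sigma^2$ is bounded away from zero. Reducing the sensitivity to mortality to $b$ thus costs a variance of order at least $1/b$.
\end{enumerate}

\section{Uniqueness of the Patient Weighted While-Alive estimand}
\label{sec:unique}

By Theorem \ref{thm:window}(b), a consistently estimable invariant estimand can describe the whole window only if the model links late events to early ones. The usual reading of an event rate supplies such a link, namely that each patient is in a steady state. Let $\mathcal S$ be the set of laws on $(0,t]$ of stationary simple point processes on $\mathbb R$ that satisfy \eqref{eq:moments}. This model is nonparametric, and allows clustering, refractory periods and heterogeneity of unspecified form. Let $m(Q)=\E N(t)/t$ be the average over patients of their underlying event rates.

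\begin{thm}
\label{thm:unique}
Let $\cQ=\mathcal S$.
\begin{enumerate}[(a)]
\item Under type-dependent mortality, with any $\beta$, we have $\psi_t(P)=m(Q)$. An estimand $\Psi$ is invariant and consistently estimable if and only if
\[
\Psi(P)=F\{\psi_t(P)\}\quad\text{for all }P\in\mathcal P,
\]
for a continuous function $F$ on $[0,\lhi]$.
\item Under event-dependent mortality, with $\beta=0$, the invariant and consistently estimable estimands are exactly the continuous functions of $m(Q)$, and $\psi_t$ is not invariant.
\item The estimand $m$ is estimable at rate $(\log n/n)^{1/2}$ in case (a) and $n^{-1/3}$ in case (b), uniformly over $\mathcal P$. No non-constant invariant estimand is estimable faster.
\end{enumerate}
\end{thm}

\noindent The proof is in Appendix \ref{app:unique}. The two rates are attained, respectively, by
\begin{equation}
\label{eq:estimators}
\widehat m=\Pb_n\Big\{\I(T>n^{-1/2})\frac{N(T)}{T}\Big\},\qquad
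\widetilde m=\Pb_n\Big\{\I(T>h)\frac{N(h)}{h}\Big\},\quad h=n^{-1/3}.
\end{equation}

\medskip\noindent\textit{Remarks}
\begin{enumerate}[(i)]
\item The identity $\psi_t=m$ is elementary. The content of (a) is that there is no alternative: a transformation may be applied after averaging over patients, but no other feature of the event law can be recovered.
\item If $m(Q)>0$, then $\E\{N(T)^2/T^2\}\ge\mlo e^{-\mhi t}m(Q)\int_0^ts^{-1}ds=\infty$. Root-$n$ normal limits such as that of \citet[Theorem 4.1]{ragni} need a finite second moment, so in this model they do not cover the untransformed ratio. The cube root gives a finite variance but loses invariance. For a Poisson process of rate $\lambda$ we have $\E[\{N(s)/s\}^{1/3}]\sim\lambda s^{2/3}$ as $s\downarrow0$, so a very early death counts as a benefit.
\end{enumerate}

\section{Classification in joint frailty models}
\label{sec:frailty}

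Poisson structure makes more estimands available and allows individual rates to vary over time. Fix $0<\llo<\lhi$ and an integer $d\ge0$. In the model $\mathcal C_d$, a patient has a frailty $\xi=(\xi_0,\dots,\xi_d)$, given which $N$ is a Poisson process with intensity
\[
\lambda_\xi(s)=\xi_0+\xi_1s+\dots+\xi_ds^d\in[\llo,\lhi],\qquad 0\le s\le t.
\]
The law $G$ of $\xi$ is otherwise unrestricted, and we may regard $\xi$ as part of $U$. The case $d=0$ is the mixed Poisson model. For a multi-index $\alpha=(\alpha_0,\dots,\alpha_d)$, define a moment and its \emph{weight} by
\[
m_\alpha=\E\,\xi^\alpha=\E\prod_{j=0}^d\xi_j^{\alpha_j},\qquad w(\alpha)=\sum_{j=0}^d(2j+1)\alpha_j.
\]
Let $\mathcal A$ consist of all $\alpha\ne0$ if $\iota=0$, and of the indices $(k,0,\dots,0)$ with $k\ge1$ if $\iota=1$. Put $\mathbf m_K=\{m_\alpha:\alpha\in\mathcal A,\ w(\alpha)\le K\}$. For a function $F$ of this vector and a closed cube $W$, define
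\[
\omega_n(F,W)=\sup\big[\,|F(x)-F(y)|:\ x,y\in W,\ |x_\alpha-y_\alpha|\le\varrho_n\{w(\alpha)\}\text{ for all }\alpha\,\big].
\]
Call $Q$ \emph{$K$-nondegenerate} if the monomials $\xi^\alpha$ with $0\le w(\alpha)\le K$ are linearly independent in $L^2(G)$. This holds whenever $G$ has a density.

\begin{thm}
\label{thm:class}
Let $\cQ=\mathcal C_d$, with any of the hazard classes of Section \ref{sec:setup}, and let $K\ge1$.
\begin{enumerate}[(a)]
\item Each $m_\alpha$, $\alpha\in\mathcal A$, is an invariant estimand and is estimable at rate $\varrho_n\{w(\alpha)\}$, uniformly over $\mathcal P$.
\item Every invariant estimand that is estimable faster than $\varrho_n(K+1)$ is a function of $\mathbf m_K$. Hence every invariant estimand that is estimable at a rate $n^{-\gamma}$, $\gamma>0$, is a function of finitely many $m_\alpha$ with $\alpha\in\mathcal A$.
\item Let $\Theta=F(\mathbf m_K)$ for an arbitrary function $F$, and let $Q^*$ be $K$-nondegenerate. Then $\Theta$ is estimable at rate $r_n\to0$ at $Q^*$ if and only if $\omega_n(F,W)=O(r_n)$ for some cube $W$ of positive radius centered at $\mathbf m_K(Q^*)$.
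\end{enumerate}
\end{thm}

\noindent The proof, with explicit estimators, is in Appendix \ref{app:class}. Table \ref{tab:rates} lists some special cases.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lcc@{}}
\toprule
Quantity & Type-dependent mortality & Event-dependent mortality\\
\midrule
Mean initial rate $\E\xi_0$ & $(\log n/n)^{1/2}$ & $n^{-1/3}$\\
Variance of $\xi_0$ & $n^{-1/3}$ & $n^{-1/4}$\\
$\E\xi_0^k$, $k\ge2$ & $n^{-1/(k+1)}$ & $n^{-1/(k+2)}$\\
Mean count without death, $\E N(t)$, for $d\ge1$ & $n^{-1/(2d+2)}$ & no polynomial rate\\
$\E g(\xi_0)$, $g$ continuous and not a polynomial & no polynomial rate & no polynomial rate\\
\bottomrule
\end{tabular}
\caption{Optimal rates in the joint frailty model $\mathcal C_d$ with bounded hazards ($\beta=0$).}
\label{tab:rates}
\end{table}

\noindent\textit{Remarks}
\begin{enumerate}[(i)]
\item The only moment of weight one is $\E\xi_0$. Under type-dependent mortality it is always a patient weighted rate. It equals $\psi_t$ for $d=0$, and $\E\{T^{-1}\int_0^T(4-6s/T)\,dN(s)\}$ for $d=1$.
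\item Smoothness of the hazard narrows the gap after the first moment but does not close it. For $\iota=0$ and every $\beta$, an invariant estimand that is estimable faster than $n^{-(\beta+1)/(2\beta+3)}$ is a function of $\E\xi_0$.
\end{enumerate}

\subsection{Transformations and quantiles}

The invariant counterpart of a transformed PWWA is $\E g(\xi_0)$. If $g$ is continuous and not a polynomial, the Hahn--Banach theorem gives, for each $K$, two laws with the same first $K$ moments and different means of $g$. This yields the last row of Table \ref{tab:rates}. The median of $\xi_0$ is not determined by finitely many moments either, so it too has no polynomial rate. For powers, including the cube root, we can give the exact exponent.

\begin{thm}
\label{thm:power}
Let $\cQ=\mathcal C_0$, $\iota=\beta=0$ and $0<\gamma<1$. Put $\zeta=(\lhi^{1/2}+\llo^{1/2})/(\lhi^{1/2}-\llo^{1/2})$. Then
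\[
\inf_{\widehat\theta_n}\ \sup_{P\in\mathcal P}\ \E\big|\widehat\theta_n-\E\xi_0^\gamma\big|
=\exp\big[-\{2+o(1)\}(\log\zeta\,\log n)^{1/2}\big].
\]
\end{thm}

\noindent The proof is in Appendix \ref{app:power}. The estimator approximates the power by a polynomial whose degree increases with the patient's time alive.

\section{Discussion}
\label{sec:discussion}

We have shown that freedom from mortality effects leaves very little choice of estimand. When patients are in a steady state and their risk of death depends on their type, the choice is the untransformed PWWA. Its heavy tail cannot be avoided by choosing another summary, since no non-constant invariant estimand is root-$n$ estimable. When events can themselves alter the risk of death, the same underlying mean rate is still the only target, but the PWWA no longer measures it and the optimal rate falls to $n^{-1/3}$.

These results do not make other estimands inappropriate. The EWWA and the transformed PWWA describe total effects of treatment, and root-$n$ inference on event rates is possible under stronger assumptions, such as a parametric joint frailty model. Our lower bounds rely on a positive death hazard from baseline onwards, and their constants may be small when early mortality is low. We have not studied finite-sample behavior. The classification assumes bounded individual rates, and for smooth event-dependent hazards it covers constant rates only. Removing these restrictions, and adapting to unknown $\beta$, remain open.

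\appendix

\section{Proofs for Section \ref{sec:window}}
\label{app:window}

In all appendices we choose the unit of time so that $t=1$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection*{Proof of Lemma \ref{lem:mask}}

By exchanging $Q_0$ and $Q_1$ we may assume $u'>u$. We take $c\le1$, so that $\epsilon\le1$.

\medskip\noindent\textit{Construction.}
Realize $P_u$ with a binary type $J$, where $\Pb(J=1)=u$, $N$ has law $Q_J$ given $J$, and $T_D$ is independent of $(J,N)$ with hazard $\mu_0$. Expectations in this proof refer to this law. Let $p_s$ be a c\`adl\`ag version of the martingale $\Pb\{J=1\mid N(r),r\le s\}$. Since $(1-u)q_0+uq_1\ge u(1-u)(q_0+q_1)$,
\begin{equation}
\label{eq:post}
\E(p_s-u)^2=u^2(1-u)^2\int\frac{(q_1-q_0)^2}{(1-u)q_0+uq_1}\le\Delta_s.
\end{equation}
Define
\[
\phi(p,x)=\log(1-p+pe^x),\qquad \tau(p,x)=\partial_x\phi(p,x)=\frac{pe^x}{1-p+pe^x}.
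\]
For $p,x\in[0,1]$ we have $|\partial_p\phi|\le2x$ and $|\partial_p\tau|\le3$. Let $a\ge0$ be a function on $[0,1]$ with integral $\epsilon$ and with $a\le(\mhi-\mlo)/2$, to be chosen below. Put $\epsilon_s=\int_s^1a(r)\,dr$. Let $P'$ be generated by $\Pb(J=1)=u'=\tau(u,\epsilon)$, the same laws of $N$ given $J$, and the hazard
\begin{equation}
\label{eq:hazard}
\mu_0+a(s)(J-\pi_s),\qquad
\pi_s=\begin{cases}\tau(u,\epsilon_s),&\iota=0,\\ \tau(p_{s-},\epsilon_s),&\iota=1.\end{cases}
\end{equation}
Its event law is $Q_{u'}$.

\medskip\noindent\textit{Likelihood ratio.}
The change from $u$ to $u'$ contributes the factor $\exp\{\epsilon J-\phi(u,\epsilon)\}$. The likelihood ratio of $(J,N,T)$ is therefore
\[
\exp\Big\{\epsilon_TJ-\phi(u,\epsilon)+\int_0^Ta(s)\pi_s\,ds\Big\}\Big\{1+\frac{\delta a(T)}{\mu_0}(J-\pi_T)\Big\}.
\]
We have $\Pb(J=1\mid O)=p_T$ and $\phi(u,\epsilon)=\phi(u,\epsilon_T)+\int_0^Ta(s)\tau(u,\epsilon_s)\,ds$. Taking the conditional expectation given $O$, we find that $L=dP'/dP_u$ equals
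\begin{align}
L={}&\exp\Big[\phi(p_T,\epsilon_T)-\phi(u,\epsilon_T)+\int_0^Ta(s)\{\pi_s-\tau(u,\epsilon_s)\}\,ds\Big]\nonumber\\
&\times\Big[1+\frac{\delta a(T)}{\mu_0}\{\tau(p_T,\epsilon_T)-\pi_T\}\Big].\label{eq:LR}
\end{align}
If $\iota=0$, the integral in \eqref{eq:LR} vanishes. Since $\epsilon_1=0$, we get $|L-1|\le C\delta\{\epsilon_T+a(T)\}|p_T-u|$. Independence of $T$ and $N$, with \eqref{eq:post}, gives
\begin{equation}
\label{eq:chi0}
\E(L-1)^2\le C\int_0^1\{a(s)^2+\epsilon_s^2\}\Delta_s\,ds\qquad(\iota=0).
\end{equation}
If $\iota=1$, the second factor in \eqref{eq:LR} is one, because $p_{T-}=p_T$ almost surely on $\{\delta=1\}$. Suppose that $a$ vanishes outside $[0,h]$. Then
\[
|\log L|\le2\epsilon\,\I(T\le h)|p_T-u|+3\int_0^ha(s)|p_s-u|\,ds\le5 .
\]
As $\E(p_s-u)^2$ is nondecreasing in $s$, Minkowski's inequality and \eqref{eq:post} give
\begin{equation}
\label{eq:chi1}
\E(L-1)^2\le C\epsilon^2\Delta_h\qquad(\iota=1).
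\end{equation}

\medskip\noindent\textit{Choice of $a$.}
Suppose first that $w+\iota\ge2$. Fix a smooth probability density $\kappa$ on $\mathbb R$ with support in $[0,1]$, and put
\[
a(s)=\epsilon h^{-1}\kappa(s/h),\qquad h=n^{-1/(2\beta+1+w+\iota)}.
\]
Then $\varrho_n(w)=h^{\beta+1}$, and \eqref{eq:chi0} or \eqref{eq:chi1} gives $\E(L-1)^2\le C\epsilon^2h^{w+\iota-1}$.

If $w=1$ and $\iota=0$, put
\[
a(s)=\frac{\epsilon}{A(s+h)},\qquad h=n^{-1/(2\beta+2)},\qquad A=\log(1+1/h)\ge\frac{\log n}{2\beta+2}.
\]
Here $\int_0^1a(s)^2s\,ds\le\epsilon^2/A$ and $\epsilon_s\le\epsilon A^{-1}\log(1/s)$. So \eqref{eq:chi0} gives $\E(L-1)^2\le C\epsilon^2/\log n$.

In both cases $n\E(L-1)^2\le C\epsilon^2/\varrho_n(w)^2\le C$. The claimed bound follows from
\[
\|(P')^n-P_u^n\|^2\le\{1+\E(L-1)^2\}^n-1 .
\]

\medskip\noindent\textit{Admissibility.}
For both choices, $|a^{(j)}|\le C\epsilon/\varrho_n(w)$ for $0\le j\le\beta$. Thus \eqref{eq:hazard} is admissible for small $c$, provided that the derivatives of $\pi_s$ up to order $\beta$ are bounded. Nothing is needed if $\beta=0$. For $\iota=0$ we have $\pi_s=\expit(\logit u+\epsilon_s)$, and every derivative of $\expit$ is bounded. For $\iota=1$ and $\beta\ge1$, the laws $Q_0,Q_1$ are mixed Poisson, with mixing laws $G_0,G_1$ say. Then $\pi_s=\expit[z\{s,N(s-)\}+\epsilon_s]$, where
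\[
z(s,j)=\logit u+\log\int\lambda^je^{-\lambda s}dG_1(\lambda)-\log\int\lambda^je^{-\lambda s}dG_0(\lambda).
\]
Up to sign, the $s$-derivatives of these logarithms are cumulants of laws on a fixed bounded interval, so they are bounded uniformly in $j$. If an integral is zero, $\pi_s$ can be taken constant for that $j$. No constant above depends on $w$. \done

\subsection*{Proof of Theorem \ref{thm:window}}

We record three facts, which are also used later.

\smallskip\noindent(F1) Suppose that $\|P^n-(P')^n\|<1/2$, and that an estimator is within $r$ of $\theta$ under $P^n$ and within $r$ of $\theta'$ under $(P')^n$, each with probability at least $3/4$. The two events then intersect, so $|\theta-\theta'|\le2r$.

\smallskip\noindent(F2) A consistently estimable $\Theta$ is $\|\cdot\|$-continuous. Indeed, take $V$ and $r_n$ from \eqref{eq:estimable} at $Q^*$, and use the hazard $\mu_0$. If $n$ is large, $Q\in V$ and $\|Q-Q^*\|<1/(2n)$, then (F1) gives $|\Theta(Q)-\Theta(Q^*)|\le2Cr_n$.

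\smallskip\noindent(F3) Let $\Theta$ be estimable faster than $\varrho_n\le1$. Suppose that for each compact $I\subset(0,1)$ there is $c>0$ with the following property: for all large $n$ and all $u,u'\in I$ with $|u-u'|\le c\varrho_n$, some $P'\in\mathcal P$ with event law $Q_{u'}$ has $\|(P')^n-P_u^n\|<1/2$. Then $\Theta(Q_0)=\Theta(Q_1)$.

To prove (F3), fix $u^*\in(0,1)$ and take $V$ and $r_n=o(\varrho_n)$ from \eqref{eq:estimable} at $Q_{u^*}$. Choose a compact interval $I$ around $u^*$ on which $Q_u\in V$. Any $u,u'\in I$ are joined by at most $\lceil1/(c\varrho_n)\rceil$ steps of length at most $c\varrho_n$. By (F1),
\[
|\Theta(Q_u)-\Theta(Q_{u'})|\le2Cr_n\lceil1/(c\varrho_n)\rceil\to0.
\]
So $u\mapsto\Theta(Q_u)$ is locally constant, and hence constant, on $(0,1)$. By (F2) it is constant on $[0,1]$.

\smallskip
For (a), $\Delta_s\le2$ implies $\Delta_s\le Ms^w$ on $(0,1]$ for some $M$. Lemma \ref{lem:mask} then supplies the hypothesis of (F3) with $\varrho_n=\varrho_n(w)$. For (b), use \eqref{eq:hazard} with $a(s)=\epsilon h^{-1}\kappa(s/h)$ for the given $h$. This hazard is admissible for $\epsilon\le ch^{\beta+1}$, and $P'=P_u$ by \eqref{eq:chi0} or \eqref{eq:chi1}. Apply (F3) with $\varrho_n=1$. \done

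\subsection*{Proof of Corollary \ref{cor:general}}

We have $\Delta_s\le\int|q_1-q_0|$. Under both laws, $(0,s]$ contains no event with probability $1-O(s)$. So $\Delta_s=O(s)$ for every pair, and (a) follows from Theorem \ref{thm:window}.

For (b), view the restriction of $Q_j$ to $\{N(s)=1\}$ as a measure on $(0,s]$. It is dominated by $\lambda_{Q_j}(r)\,dr$, and the difference has mass $\E[N(s)\I\{N(s)\ge2\}]\le\lhi^2s^2$. The event $\{N(s)\ge2\}$ has probability $O(s^2)$, and $\{N(s)=0\}$ is a single atom. Hence
\[
\Delta_s\le2\int_0^s|\lambda_{Q_1}(r)-\lambda_{Q_0}(r)|\,dr+O(s^2)=O(s^2),
\]
and Theorem \ref{thm:window} applies with $w=2$. \done

\subsection*{Proof of Corollary \ref{cor:tests}}

The laws $P_{u'}$ and $P'$ of Lemma \ref{lem:mask} differ only in their hazards. The test therefore rejects with probability at most $\alpha_0$ at $(P_{u'},P')$, and the lemma gives (a) for $\epsilon\le c\varrho_n(w)$. For larger $\epsilon$ the bound is trivial once $C\ge1/c$.

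For (b), divide $[1/4,3/4]$ into at most $C/\varrho_n(w)$ steps $[u,u']$, each with $\|(P')^n-P_u^n\|<1/2$. On each step, $|\Psi(P_u)-\Psi(P')|\le2r$ by (F1), and $|\Psi(P')-\Psi(P_{u'})|\le b$. Summing gives $1\le C(2r+b)/\varrho_n(w)$. \done

\section{Proof of Theorem \ref{thm:unique}}
\label{app:unique}

\noindent\textit{Estimation.}
For every admissible hazard, the density of $T_D$ given $(U,N)$ is at most $\mhi$. Hence, for $f\ge0$,
\[
\E f\{T,N(T)\}\le\E f\{1,N(1)\}+\mhi\int_0^1\E f\{s,N(s)\}\,ds.
\]
By \eqref{eq:moments}, $\E N(s)^2\le Cs$. So $\widehat m$ in \eqref{eq:estimators}, as an estimator of $\psi_t(P)$, has bias $O(n^{-1/2})$ and variance $O(\log n/n)$, uniformly and for both values of $\iota$. If $\iota=0$, then $N$ and $T$ are independent given $U$, and $\E\{N(s)\mid U\}/s$ does not depend on $s$. Thus $\psi_t(P)=m(Q)$.

Since $\Pb(T_D\le h\mid U,N)\le\mhi h$, the estimator $\widetilde m$ of $m(Q)$ has bias $O(h)$ and variance $O\{1/(nh)\}$. Its error is therefore $O(n^{-1/3})$ for every admissible hazard. In particular $m(Q)$ is determined by $P$, so it is an invariant estimand for both values of $\iota$. If $F$ is continuous on $[0,\lhi]$, it is uniformly continuous, and $F(\widetilde m\wedge\lhi)$ estimates $F(m)$ uniformly consistently.

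Corollary \ref{cor:general}(a) now completes (c). If $\psi_t$ were invariant for $\iota=1$, it would equal $m$, its value under the hazard $\mu_0$. Then $\widehat m$ would estimate $m$ faster than $n^{-1/3}$, contradicting (c).

\medskip\noindent\textit{Uniqueness.}
Let $\Theta$ be invariant and consistently estimable, and let $Q_0,Q_1\in\mathcal S$ have $m(Q_0)=m(Q_1)$. Fix $0<h\le1/2$. In each of the two stationary processes, delete every point $x$ for which the original process has a point in $[x-h,x)$. The resulting processes are stationary, satisfy \eqref{eq:moments}, and have all gaps larger than $h$.

The number of points deleted from $(0,1]$ is at most $\sum_jN(I_j)\{N(I_j)-1\}$, where $I_j=((j-1)h,(j+1)h]$ for $0\le j<\lceil1/h\rceil$ and $N(I_j)$ counts the original points in $I_j$. By stationarity and \eqref{eq:moments}, its mean is at most $8\lhi^2h$. The two new mean rates thus differ by at most $8\lhi^2h$. Make them equal by independently thinning the process with the larger rate.

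Call the resulting laws $Q_0^h,Q_1^h\in\mathcal S$. For each process, the expected total number of points deleted from $(0,1]$ is at most $16\lhi^2h$, so $\|Q_j^h-Q_j\|\le16\lhi^2h$. On $(0,h]$ each process has at most one point, so its law there is determined by its mean measure. These mean measures are the same multiple of Lebesgue measure. Hence $\Delta_h(Q_0^h,Q_1^h)=0$, and Theorem \ref{thm:window}(b) gives $\Theta(Q_0^h)=\Theta(Q_1^h)$. Letting $h\downarrow0$ and using (F2), we obtain $\Theta(Q_0)=\Theta(Q_1)$.

Therefore $\Theta=F(m)$, where $F(\lambda)$ is the value of $\Theta$ at the Poisson process of rate $\lambda\in[0,\lhi]$. This function is continuous by (F2). \done

\section{Proof of Theorem \ref{thm:class}}
\label{app:class}

Write $X_{(k)}=X(X-1)\cdots(X-k+1)$. If $X$ is Poisson with mean $\nu\le\lhi s$ and $s\le1$, then
\begin{equation}
\label{eq:factorial}
\E X_{(k)}^2=\sum_{i=0}^k\binom ki^2i!\,\nu^{2k-i}\le(Cks)^k,\qquad k\ge1.
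\end{equation}

\subsection*{Part (a)}

\noindent\textit{Type-dependent mortality.}
Let $\chi_0,\dots,\chi_d$ be polynomials with $\int_0^1\chi_j(x)x^i\,dx=\I(i=j)$ for $0\le i\le d$. Then $\int_0^ss^{-j-1}\chi_j(r/s)\lambda_\xi(r)\,dr=\xi_j$. Write $\xi^\alpha=\xi_{j_1}\cdots\xi_{j_k}$ and $w=w(\alpha)$, and put
\[
S(s)=\sum_{i_1,\dots,i_k}\ \prod_{l=1}^ks^{-j_l-1}\chi_{j_l}(T_{i_l}/s),
\]
where the sum is over distinct indices in $\{1,\dots,N(s)\}$. The factorial moment formula for Poisson processes gives $\E\{S(s)\mid U\}=\xi^\alpha$. Also $|S(s)|\le Cs^{-\sum_l(j_l+1)}N(s)_{(k)}$, so $\E\{S(s)^2\mid U\}\le Cs^{-w}$ by \eqref{eq:factorial}.

Choose a bounded function $v$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$, such that $\int_0^2\{1-v(x)\}x^i\,dx=0$ for $0\le i<\beta$. A polynomial on $(1,2)$ will do. We use the estimator
\[
\widehat m_\alpha=\Pb_n\{v(T/h)S(T)\},\qquad h=n^{-1/(2\beta+1+w)}.
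\]
The density $f(s\mid U)$ of $T_D$ is bounded, as are its first $\beta$ derivatives. By conditional independence and Taylor's formula, the bias for $2h<1$ is
\[
-\int_0^{2h}\{1-v(s/h)\}\,\E\{\xi^\alpha f(s\mid U)\}\,ds=O(h^{\beta+1}).
\]
The variance is at most $Cn^{-1}(1+\int_h^1s^{-w}ds)$. The mean squared error is thus $O\{\varrho_n(w)^2\}$.

\medskip\noindent\textit{Event-dependent mortality.}
Here $m_\alpha=\E\xi_0^k$. For $s<1$ put $S(s)=k!\,s^{-k}\I\{N(s)=k,\,T>s\}$. Then $\E S(s)^2\le Cs^{-k}$, and
\[
\E S(s)=\E\int_{[0,1]^k}\prod_{l=1}^k\lambda_\xi(sx_l)\,\exp\Big[-\int_0^s\{\lambda_\xi(r)+\mu(r)\}\,dr\Big]dx,
\]
where $\mu$ is evaluated along the history with events at $sx_1,\dots,sx_k$. For $\beta=0$ this equals $m_\alpha+O(s)$. For $\beta\ge1$ we have $d=0$ and
\[
\int_0^s\mu(r)\,dr=\sum_{j=0}^k\int_{sx_{[j]}}^{sx_{[j+1]}}\mu(r\mid U,j)\,dr,
\]
where $x_{[1]}\le\dots\le x_{[k]}$ are the ordered coordinates, $x_{[0]}=0$ and $x_{[k+1]}=1$. This expression has $\beta+1$ bounded derivatives in $s$. In both cases, $\E S(s)$ is a polynomial of degree at most $\beta$ with constant term $m_\alpha$, plus a uniform $O(s^{\beta+1})$. The estimator
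\[
\widehat m_\alpha=\sum_{j=1}^{\beta+1}(-1)^{j-1}\binom{\beta+1}{j}\Pb_nS(jh),\qquad h=n^{-1/(2\beta+2+k)},
\]
therefore has bias $O(h^{\beta+1})$ and variance $O(n^{-1}h^{-k})$, as required.

These estimators are consistent on all of $\mathcal P$. So $m_\alpha$ is determined by $P$ and is an invariant estimand.

\subsection*{Part (b)}

\noindent\textit{Step 1: short-window distances.}
Let the frailty laws $G_0,G_1$ share all moments of weight at most $K$, where $K\ge0$. We show that
\begin{equation}
\label{eq:contact}
\Delta_s\le Ms^{K+1},\qquad 0<s\le1,
\end{equation}
where $M$ depends only on $K,d,\llo,\lhi$, and does not depend on $K$ if $d=0$.

Let $L_\xi$ be the likelihood ratio on $(0,s]$ of the Poisson process with intensity $\lambda_\xi$ against that with rate $\llo$. Then $L_\xi\ge e^{-\lhi}$, and under the latter process
\[
\E(L_\xi L_{\xi'})=\exp\Big[\llo^{-1}\int_0^s\{\lambda_\xi(r)-\llo\}\{\lambda_{\xi'}(r)-\llo\}\,dr\Big].
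\]
Expanding the exponential and integrating twice against $G_1-G_0$ gives
\[
\Delta_s\le e^{\lhi}\sum_{k\ge1}\frac{1}{k!\,\llo^k}\int_{[0,s]^k}R_k(r)^2\,dr,\qquad
R_k(r)=\int\prod_{l=1}^k\{\lambda_\xi(r_l)-\llo\}\,d(G_1-G_0)(\xi).
\]
Since $|R_k|\le\lhi^k$, the terms with $k>K$ contribute at most $\exp(\lhi+\lhi^2/\llo)s^{K+1}$.

For $k\le K$, the coefficient of $r_1^{j_1}\cdots r_k^{j_k}$ in $R_k$ is bounded, because $\xi$ lies in a compact set. It is a combination of differences of moments of weight at most $k+2\sum_lj_l$, so it vanishes unless $k+2\sum_lj_l\ge K+1$. The square of each remaining monomial has integral at most $s^{K+1}$. If $d=0$, none remains. This proves \eqref{eq:contact}.

If $\iota=0$ or $d=0$, then $\mathbf m_K$ contains all moments of weight $1,\dots,K$, and Theorem \ref{thm:window} gives (b).

\medskip\noindent\textit{Step 2: the case $\iota=1$, $d\ge1$, $\beta=0$.}
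Put $k=K+3$, so that $\Theta$ is estimable faster than $n^{-1/k}$. We show that $\Theta$ depends only on the law of $\xi_0$. This suffices, since we can then replace $\xi$ by $(\xi_0,0,\dots,0)$ and apply the case $d=0$ to the restriction of $\Theta$ to $\mathcal C_0$.

Let $G_0,G_1$ give $\xi_0$ the same law. We may assume that this law has infinite support. Otherwise, mix both with a small proportion of a fixed law that has this property, and use (F2). Let $u$ lie in a compact subset of $(0,1)$, on which the constants below are uniform. Put $G_u=(1-u)G_0+uG_1$ and $g_0=d(G_1-G_0)/dG_u$, which is bounded. For functions $f$ of $\xi$, write
\[
\langle f\rangle_s=\int f(\xi)\ell_s(\xi)\,dG_u(\xi),\qquad
\ell_s(\xi)=\exp\Big\{-\int_0^s\lambda_\xi(r)\,dr\Big\}\prod_{T_i\le s}\lambda_\xi(T_i).
\]
Inside $\langle\cdot\rangle_s$, we write $\lambda$ and $\lambda'$ for $\lambda_\xi(s)$ and its derivative in $s$. By assumption, $\langle g_0\lambda^i\rangle_0=0$ for all $i\ge0$.

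We extend $g_0$ to a process $g_s(\xi)$ that is continuous in $s$ and adapted to $N$. While $N(s)=j<k$, let $\partial_sg_s$ be the polynomial in $\lambda_\xi(s)$, of degree at most $k-j$, that solves
\begin{equation}
\label{eq:ode}
\langle\lambda^i\,\partial_sg_s\rangle_s=\langle g_s(\lambda^{i+1}-i\lambda^{i-1}\lambda')\rangle_s,\qquad 0\le i\le k-j.
\end{equation}
After the $k$th event, keep $g_s$ fixed.

To see that this is well defined, note that $\ell_s$ is bounded above and away from zero while $N(s)<k$. The matrix $\{\int\lambda_\xi(s)^{i+i'}dG_u\}_{0\le i,i'\le k}$ is positive definite at $s=0$ and Lipschitz in $s$. Hence the matrices of the systems \eqref{eq:ode} have uniformly bounded inverses on some interval $[0,h_0]$. Between events, \eqref{eq:ode} is thus a linear differential equation in the space of bounded functions of $\xi$, with bounded continuous coefficients. It has a unique solution, and Gr\"onwall's inequality gives $|g_s|+|\partial_sg_s|\le C$ on $[0,h_0]$ for all histories.

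Between events, $\partial_s\ell_s=-\lambda\ell_s$, so \eqref{eq:ode} says that $\langle g_s\lambda^i\rangle_s$ is constant. At an event time, $\langle g_s\lambda^i\rangle_s=\langle g_s\lambda^{i+1}\rangle_{s-}$. By induction on the number of events, $\langle g_s\lambda^i\rangle_s=0$ for $0\le i\le k-N(s)$. Using also \eqref{eq:ode} with $i=0$, we obtain
\begin{equation}
\label{eq:orth}
\langle g_s\rangle_s=\langle\partial_sg_s\rangle_s=0\quad\text{when }N(s)<k\text{ and $s$ is not an event time}.
\end{equation}

For $h\le h_0$ and $|\epsilon|\le ch$, put $f_s=1+\epsilon(1-s/h)g_s$ for $s\le h$, and $f_s=1$ for $s>h$. Let $P'$ be generated by the frailty law $f_0G_u=G_{u+\epsilon}$ and the hazard $\mu_0-\partial_s\log f_s$, using left derivatives. This hazard is admissible for small $c$. The likelihood ratio of $(\xi,N,T)$, against the frailty law $G_u$ and the hazard $\mu_0$, is
\[
f_T-\delta\mu_0^{-1}\,\partial_sf_s\big|_{s=T}.
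\]
Under the latter law, the distribution of $\xi$ given $O$ is proportional to $\ell_TG_u$. By \eqref{eq:orth}, $dP'/dP_u=1$ almost surely outside the event $\{T\le h,\ N(T)\ge k\}$. Hence $\|P'-P_u\|\le(\lhi h)^k$. Taking $h=(4n)^{-1/k}/\lhi$ gives $\|(P')^n-P_u^n\|\le1/4$ for large $n$. Fact (F3) with $\varrho_n=n^{-1/k}$ now yields $\Theta(Q_0)=\Theta(Q_1)$.

\medskip
The last assertion of (b) follows because the exponent in \eqref{eq:rates} tends to zero as $w\to\infty$.

\subsection*{Part (c)}

Let $G^*$ be the frailty law of $Q^*$ and let $x^*=\mathbf m_K(Q^*)$. By nondegeneracy, for each index $\alpha$ in $\mathbf m_K$ there is a polynomial $\varphi_\alpha$ with $\int\varphi_\alpha\xi^{\alpha'}dG^*=\I(\alpha'=\alpha)$ for all $\alpha'$ with $0\le w(\alpha')\le K$. For $x$ near $x^*$,
\[
G^x=\Big\{1+\sum_\alpha(x_\alpha-x_\alpha^*)\varphi_\alpha\Big\}G^*
\]
is a probability law with $\mathbf m_K=x$. In particular, $F$ is defined near $x^*$.

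Suppose that \eqref{eq:estimable} holds on $V$. Choose $\eta>0$ such that $G^x$ is a probability law with event law in $V$ whenever $\|x-x^*\|_\infty\le2\eta$, and let $W$ be the cube of radius $\eta$. Fix $x\in W$ and a coordinate vector $e_\alpha$. The laws $G^{x-\eta e_\alpha}$ and $G^{x+\eta e_\alpha}$ share all moments of weight below $w(\alpha)$, so \eqref{eq:contact} gives $\Delta_s\le Ms^{w(\alpha)}$. Lemma \ref{lem:mask} with $u=1/2$, together with (F1), gives
\[
|F(x+ze_\alpha)-F(x)|\le2Cr_n\quad\text{for }|z|\le c\varrho_n\{w(\alpha)\},
\]
uniformly in $x\in W$. Any two points in the definition of $\omega_n(F,W)$ are joined within $W$ by a bounded number of such steps. Hence $\omega_n(F,W)=O(r_n)$.

Conversely, suppose that $\omega_n(F,W)=O(r_n)$. Then $F$ is continuous on $W$. By (a) and (F2), $V=\{Q:\mathbf m_K(Q)\in W\}$ is a neighborhood of $Q^*$. Let $\widehat x$ be the coordinatewise projection onto $W$ of the estimators in (a). By Chebyshev's inequality, there is an integer $C$ such that, for $Q\in V$, with probability at least $3/4$ we have $|\widehat x_\alpha-m_\alpha|\le C\varrho_n\{w(\alpha)\}$ for all $\alpha$. Dividing the segment from $\mathbf m_K$ to $\widehat x$ into $C$ equal parts gives $|F(\widehat x)-F(\mathbf m_K)|\le C\omega_n(F,W)$. \done

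\section{Proof of Theorem \ref{thm:power}}
\label{app:power}

Let $\mathrm{Ch}_k$ be the $k$th Chebyshev polynomial transferred to $[\llo,\lhi]$, and write $\lambda^\gamma=\sum_{k\ge0}c_k\mathrm{Ch}_k(\lambda)$. For $z\ge0$, define $\zeta(z)$ as $\zeta$, with $\llo+z$ and $\lhi+z$ in place of $\llo$ and $\lhi$. It is continuous and increasing, $\zeta(0)=\zeta$, and it grows linearly. We use the classical identities
\[
\lambda^\gamma=\frac{\sin\pi\gamma}{\pi}\int_0^\infty\Big(1-\frac{z}{\lambda+z}\Big)z^{\gamma-1}dz,\qquad
\frac1{\lambda+z}=\frac{1+2\sum_{k\ge1}\{-\zeta(z)\}^{-k}\mathrm{Ch}_k(\lambda)}{\{(\llo+z)(\lhi+z)\}^{1/2}}.
\]
For $k\ge1$ they give
\[
|c_k|=\frac{2\sin\pi\gamma}{\pi}\int_0^\infty\frac{z^\gamma\zeta(z)^{-k}}{\{(\llo+z)(\lhi+z)\}^{1/2}}\,dz .
\]
Hence $|c_k|\le C\zeta^{-k}$ and $|c_k|^{1/k}\to1/\zeta$.

\medskip\noindent\textit{Lower bound.}
For $k\ge2$, let $G_0$ and $G_1$ have densities $1-\mathrm{Ch}_k$ and $1+\mathrm{Ch}_k$ with respect to the arcsine law on $[\llo,\lhi]$. They share their first $k-1$ moments, and their values of $\E\xi_0^\gamma$ differ by $|c_k|$. By \eqref{eq:contact}, $\Delta_s\le Ms^k$ with $M$ independent of $k$. Lemma \ref{lem:mask} with $u=1/2$ gives two laws whose $n$-fold products are within distance $1/2$, and whose targets differ by at least $c|c_k|n^{-1/(k+1)}$, with $c$ independent of $k$. The minimax risk is at least a fixed fraction of this difference. Taking $k=\lceil(\log n/\log\zeta)^{1/2}\rceil$ proves the lower bound.

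\medskip\noindent\textit{Upper bound.}
Let $\sum_{j\le k}b_{kj}\lambda^j$ be the $k$th partial sum of the Chebyshev series. It is within $C\zeta^{-k}$ of $\lambda^\gamma$ on $[\llo,\lhi]$, and the Chebyshev recurrence gives $\sum_j|b_{kj}|\le C^{k+1}$. Put
\[
S_k(s)=\sum_{j\le k}b_{kj}N(s)_{(j)}/s^j .
\]
Then $|\E\{S_k(s)\mid U\}-\xi_0^\gamma|\le C\zeta^{-k}$. By \eqref{eq:factorial} and Minkowski's inequality, $\E\{S_k(s)^2\mid U\}\le C\{C(k+1)/s\}^k$.

Fix $\eta\in(0,1)$ and use the estimator $\Pb_nS_{k(T)}(T)$, where
\[
k(s)=\Big\lfloor\min\Big\{\frac{(1-\eta)\log n}{\log(1/s)},\ (\log n)^{2/3}\Big\}\Big\rfloor
\]
and the first entry is $+\infty$ at $s=1$. We have $s^{-k(s)}\le n^{1-\eta}$ and $[C\{k(s)+1\}]^{k(s)}\le n^{o(1)}$, uniformly in $s$. The variance is therefore at most $n^{-\eta+o(1)}$. The density of $T_D$ is at most $\mhi$, so the substitution $x=\log(1/s)$ bounds the bias by
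\[
C\,\E\zeta^{-k(T)}\le C\zeta^{-(\log n)^{2/3}}+C\int_0^\infty\exp\Big\{-x-\frac{(1-\eta)\log\zeta\,\log n}{x}\Big\}dx .
\]
Write $x=\eta x+(1-\eta)x$ and apply the arithmetic--geometric mean inequality. The integral is then at most $\eta^{-1}\exp\{-2(1-\eta)(\log\zeta\,\log n)^{1/2}\}$. For large $n$, this bound dominates both the other bias term and the standard deviation. Since $\eta$ is arbitrary, the theorem follows. \done

\end{document}
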